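# Converse Bounds for Quantum Learning via Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warsi, Dasgupta and Hayashi bounded the expected generalization error of a quantum learner by the modified sandwiched Rényi divergence $\overline D_\alpha$. Their bound rests on one inequality: if an observable is $1$-sub-Gaussian under both $\rho$ and $\sigma$, its two means differ by at most $\Gamma=\inf_{0<\alpha<1}\sqrt{2\overline D_\alpha(\rho\|\sigma)/\alpha}$. We ask whether a better divergence exists for this purpose, and prove a converse for every pair of states in every finite dimension. When one idle qubit is appended, some such observable has means that differ by at least $\Gamma-9$. Without the qubit the guarantee is $\Gamma/\sqrt2-9$, and the factor $1/\sqrt2$ is optimal. As a consequence, we determine the worst-case expected generalization error of every learner with an idle qubit, up to a universal multiple of the sub-Gaussian parameters. The main tool is a dimension-free construction of a single measurement that meets the sandwiched and the reverse sandwiched error bounds at many thresholds simultaneously.

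## I. Introduction

Information-theoretic generalization bounds compare the mean of a loss under two laws. In the first the hypothesis depends on the data, and in the second it does not. Xu and Raginsky [1] bounded the difference by relative entropy when the loss is sub-Gaussian under the second law. Modak, Asnani and Prabhakaran [2] showed that sub-Gaussianity under both laws allows a Rényi divergence of order $\alpha<1$, at the price of a factor $1/\alpha$.

Caro et al. [3] developed a framework for such bounds in quantum learning. Warsi, Dasgupta and Hayashi [4] revised its definition of true loss and extended the bound of [2] to it. They use the *modified sandwiched* divergence, which is sandwiched for $\alpha\ge1/2$ and reverse sandwiched for $\alpha<1/2$. It enters their work as a computable substitute for the measured Rényi divergence. Further upper bounds in this framework appear in [5], [6].

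These works leave open how far the Rényi bound is from the truth for a given learner. There is reason to expect a gap. A loss observable defines one measurement, and the bound takes an infimum over all orders. Different orders are attained by different measurements, and in general no measurement comes close to attaining all of them (Remark 1).

We show that the gap is nevertheless at most a universal additive constant. No tensor power structure is assumed, and the constant depends on neither the dimension nor the spectra. To our knowledge this converse is new even for classical distributions. Table I places it among the known results.

**Table I.** Known results and the results of this paper.

| Question | Earlier work | This paper |
|---|---|---|
| Mean gap, classical | Upper bound [2] | Sharp up to an additive constant (Corollary 2) |
| Mean gap, quantum | Upper bound [4, Lemma 5] | Sharp up to an additive constant with one idle qubit (Theorem 2); optimal factor without it (Theorem 3) |
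| Expected generalization error | Upper bounds [3], [4] | Matching bounds for each learner (Theorem 4) |
| Attaining $\overline D_\alpha$ by a measurement | One order, asymptotically, under a spectral condition [4, Lemma 2] | Convex majorants at all orders in $(0,1)$, in one shot (Corollary 1) |

### Organization and contributions

- Section II collects the definitions and the standard facts that we use.
- Section III recalls the learning framework and the known upper bounds, and discusses related work.
- Section IV proves Theorem 1, which realizes a whole family of error bounds by a nested chain of projections. This is the main technical result.
- Section V turns the chain into a sub-Gaussian observable and proves the converses for pairs of states.
- Section VI applies these converses to the generalization error.

## II. Notations, Facts and Definitions

Hilbert spaces are finite-dimensional and logarithms are natural. We identify probability vectors with diagonal states. For a state $\rho$ on $\mathcal H$ we write $\rho^+:=\rho\otimes|0\rangle\langle0|$ on $\mathcal H\otimes\mathbb C^2$. The spectral projection of $X$ for $[1,\infty)$ is $\{X\ge1\}$. Throughout,
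$$f(x):=\frac{x}{1+x},\qquad F(A,B):=\|A^{1/2}B^{1/2}\|_1,\qquad \overline\Phi(t):=\Pr\{\xi>t\},$$
where $\xi$ is a standard normal variable.

**Definition 1 (Sub-Gaussianity).** A Hermitian operator $L$ is $\mu$-sub-Gaussian under $\sigma$ if
$$\log\operatorname{Tr}[\sigma e^{\lambda L}]\le\lambda\operatorname{Tr}[\sigma L]+\lambda^2\mu^2/2\qquad\text{for all }\lambda\in\mathbb R.$$
The definition for random variables is the diagonal case.

**Definition 2 (Modified sandwiched Rényi divergence [4]).** For $\alpha\in[1/2,1)$ let
$$\overline Q_\alpha(\rho\|\sigma):=\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],$$
and for $\alpha\in(0,1/2)$ let $\overline Q_\alpha(\rho\|\sigma):=\overline Q_{1-\alpha}(\sigma\|\rho)$. Then $\overline D_\alpha:=\frac1{\alpha-1}\log\overline Q_\alpha$. Note that $\overline Q_{1/2}=F$. For states we use the convention $\overline Q_0=\overline Q_1=1$.

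**Definition 3 (Largest mean gap).** For $\mu,\nu>0$, let $\Delta_{\mu,\nu}(\rho,\sigma)$ be the supremum of $\operatorname{Tr}[L(\rho-\sigma)]$ over all $L$ that are $\mu$-sub-Gaussian under $\sigma$ and $\nu$-sub-Gaussian under $\rho$.

**Definition 4 (Optimized Rényi bound).**
$$\Gamma_{\mu,\nu}(\rho,\sigma):=\inf_{0<\alpha<1}\sqrt{2\mu^2\,\overline D_\alpha(\rho\|\sigma)+2\nu^2\,\overline D_{1-\alpha}(\sigma\|\rho)}.$$

Equivalently, $\Gamma_{\mu,\nu}$ is the supremum of those $t\ge0$ for which
$$\log\overline Q_\alpha(\rho\|\sigma)\le-\frac{\alpha(1-\alpha)\,t^2}{2(\alpha\mu^2+(1-\alpha)\nu^2)}\qquad\text{for all }\alpha\in(0,1).\tag{1}$$
We omit the subscripts when $\mu=\nu=1$. Both $\Delta$ and $\Gamma$ are then symmetric in the two states, and
$$\Gamma(\rho,\sigma)=\inf_{0<\alpha<1}\sqrt{2\overline D_\alpha(\rho\|\sigma)/\alpha}.$$
Appending the idle qubit does not change $\Gamma_{\mu,\nu}$.

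**Fact 1 (Data processing [7]).** If a measurement has outcome distributions $p,q$ under $\rho,\sigma$, then $\overline Q_\alpha(\rho\|\sigma)\le\sum_xp_x^\alpha q_x^{1-\alpha}$ for all $\alpha\in(0,1)$.

**Fact 2 (Fidelity; see [8]).**

1. For possibly rectangular matrices $C,D$, we have $F(CC^\dagger,DD^\dagger)=\|C^\dagger D\|_1$. Applying this to block rows and using the triangle inequality gives
$$F\Big(\sum_kC_kC_k^\dagger,\sum_lD_lD_l^\dagger\Big)\le\sum_{k,l}\|C_k^\dagger D_l\|_1.$$
2. For $A\succeq0$ and $B\succ0$, the operator $X=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}\succeq0$ satisfies $XBX=A$ and $\operatorname{Tr}[BX]=F(A,B)$. If $A\succ0$, then also $\operatorname{Tr}[AX^{-1}]=F(A,B)$.
3. For any states $\rho,\sigma$, measurement in some orthonormal basis gives $\sum_x\sqrt{p_xq_x}=F(\rho,\sigma)$.

**Fact 3 (Poisson formula for a strip [9, Chapter 4]).** For $\theta\in(0,1]$ there are probability measures $\beta_0,\beta_1$ on $\mathbb R$ such that
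$$H(\theta)=(1-\theta)\int H(iy)\,\beta_0(dy)+\theta\int H(1+iy)\,\beta_1(dy)$$
for every entire matrix-valued function $H$ that is bounded on $0\le\operatorname{Re}z\le1$.

**Fact 4.** For $t\ge0$, $\ \overline\Phi(t)\ge\frac12e^{-t^2/2-0.8t}$.

*Proof.* We have $\overline\Phi(t)=\frac12e^{-t^2/2}\,\mathbb E[e^{-t|\xi|}]$. Apply Jensen's inequality and $\mathbb E|\xi|=\sqrt{2/\pi}<0.8$. ∎

## III. Quantum Learning Framework and Discussion on Previous Works

### A. The framework

We follow [3], [4]. A sample $S\sim P_S$ comes with a state $\rho(S)$ on $\mathcal H^{te}\otimes\mathcal H^{tr}$. The learner applies an instrument, which may depend on $S$, to the training system. It outputs a classical hypothesis $W$ and a quantum hypothesis on $\mathcal H^{hyp}$. We take $S$ and $W$ to have finite ranges.

Let $\sigma(w,s)$ be the resulting state on $\mathcal H^{te}\otimes\mathcal H^{hyp}$ given $(W,S)=(w,s)$. Subscripts denote marginals. Put
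$$\sigma_{hyp}(w):=\mathbb E_{S\sim P_{S|w}}[\sigma_{hyp}(w,S)],\qquad \eta(w,s):=\rho_{te}(s)\otimes\sigma_{hyp}(w).$$
For loss observables $L(w,s)\succeq0$, write $g_w(s):=\operatorname{Tr}[L(w,s)\eta(w,s)]$. With the true loss of [4], the expected generalization error is
$$\overline{\mathrm{gen}}=\mathbb E_{P_W\times P_S}[g_W(S)]-\mathbb E_{P_{WS}}\operatorname{Tr}[L(W,S)\sigma(W,S)].$$

**Assumption 1.** Each $L(w,s)$ is $\mu$-sub-Gaussian under $\eta(w,s)$, and also under $\sigma(w,s)$ when $P_{WS}(w,s)>0$. Each $g_w$ is $\tau$-sub-Gaussian under $P_S$ and under $P_{S|w}$.

These are four of the five conditions in [4, Assumptions 5 and 6]. The fifth is $\mu$-sub-Gaussianity under the intermediate state $\rho_{te}(s)\otimes\sigma_{hyp}(w,s)$, which occurs in neither the empirical nor the true loss.

### B. Known upper bounds

**Proposition 1 ([4, Theorem 2]).** Under all five conditions, for $\alpha,\gamma\in(0,1)$,
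$$\begin{aligned}|\overline{\mathrm{gen}}|\le{}&\mathbb E\sqrt{\tfrac{2\mu^2}{\alpha}\overline D_\alpha\big(\sigma(W,S)\,\|\,\rho_{te}(S)\otimes\sigma_{hyp}(W,S)\big)}\\&+\mathbb E\sqrt{\tfrac{2\mu^2}{\alpha}\overline D_\alpha\big(\sigma_{hyp}(W,S)\,\|\,\sigma_{hyp}(W)\big)}+\mathbb E\sqrt{\tfrac{2\tau^2}{\gamma}\overline D_\gamma(P_{S|W}\|P_S)}.\end{aligned}$$

Each term comes from the following inequality. It is due to [2] and [4, Lemma 5] for $\mu=\nu$. We give the short proof to cover unequal parameters.

**Proposition 2.** $\Delta_{\mu,\nu}(\rho,\sigma)\le\Gamma_{\mu,\nu}(\rho,\sigma)$.

*Proof.* Let $L$ be as in Definition 3, with $t=\operatorname{Tr}[L(\rho-\sigma)]\ge0$. Let $p,q$ be the distributions of its eigenvalue $x$ under $\rho,\sigma$. For every real $\lambda$,
$$\begin{aligned}\log\overline Q_\alpha(\rho\|\sigma)&\overset{a}{\le}\alpha\log\sum_xp_xe^{-(1-\alpha)\lambda x}+(1-\alpha)\log\sum_xq_xe^{\alpha\lambda x}\\&\overset{b}{\le}\alpha(1-\alpha)\Big(-\lambda t+\frac{\lambda^2}2\big(\alpha\mu^2+(1-\alpha)\nu^2\big)\Big),\end{aligned}$$
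where $a$ uses Fact 1 and Hölder's inequality, and $b$ uses Definition 1. Minimizing over $\lambda$ gives (1). ∎

### C. Related work on measurements

The divergence $\overline D_\alpha$ is also called the minimal Rényi divergence [10]. For a single order it is attained asymptotically by measurements [4, Lemma 2]. Its two branches have operational meanings as asymptotic exponents [11], [12].

Large-sample comparison of quantum experiments is studied in [10], [13], [14], and the additive Rényi divergences are classified in [15]. The comparison results concern many independent copies, and we make no claim of novelty for first-order i.i.d. consequences of Corollary 1. Our results concern a single pair of states.

For one threshold, a dimension-free test is supplied by the inequality of Audenaert et al. [16], in terms of the Petz divergence. The tests for different thresholds need not be nested, so they need not be spectral projections of one observable. The next section deals with this obstacle.

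## IV. One Measurement for Many Thresholds

**Theorem 1 (Nested tests).** Let $\rho,\sigma$ be states on $\mathcal H$. Let $0<a_1\le\dots\le a_N$ and $b_1\ge\dots\ge b_N>0$, and let $0\le m\le N$. Assume the following.

1. For each $k$ there is an order $\alpha_k$ with $\overline Q_{\alpha_k}(\rho\|\sigma)\le a_k^{\alpha_k}b_k^{1-\alpha_k}$, where $\alpha_k\in[0,1/2]$ if $k\le m$ and $\alpha_k\in[1/2,1]$ if $k>m$.
2. If $0<m<N$, then $F(\rho,\sigma)^2\le a_{m+1}b_m$.

Then, for any weights $\pi_k>0$ with $\sum_k\pi_k\le1$, there are projections $\Pi_1\succeq\dots\succeq\Pi_N$ on $\mathcal H\otimes\mathbb C^2$ such that
$$\operatorname{Tr}[\rho^+(I-\Pi_k)]\le\frac{4a_k}{\pi_k^3},\qquad\operatorname{Tr}[\sigma^+\Pi_k]\le\frac{4b_k}{\pi_k^3}\qquad(1\le k\le N).\tag{2}$$

We build one nested family from the sandwiched branch and another from the reverse sandwiched branch. A two-outcome measurement then selects which family to use. The key step is to choose this measurement *after* the two families, as the fidelity optimizer of two operators built from them.

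### A. Two lemmas

The first lemma is an instance of the principle that a complex interpolation norm dominates the $K$-functional [9, Section 4.7]. Complex interpolation was applied to sandwiched divergences by Beigi [17], and real interpolation functionals appear in one-shot bounds in [18].

**Lemma 1.** Let $\rho,\sigma\succ0$ be states, let $\alpha\in[1/2,1]$, and let $a,b>0$ satisfy $\overline Q_\alpha(\rho\|\sigma)\le a^\alpha b^{1-\alpha}$. Then there is $X\succeq0$ with
$$\operatorname{Tr}[\rho(I+X)^{-1}]\le a,\qquad\operatorname{Tr}[\sigma X]\le b.$$

*Proof.* For $\alpha=1$ take $X=0$. Otherwise put
$$A=\rho/a,\qquad B=\sigma/b,\qquad\theta=\frac{1-\alpha}{\alpha}\in(0,1],\qquad M=B^{\theta/2}AB^{\theta/2}.$$
The hypothesis says that $\operatorname{Tr}[M^\alpha]\le1$. The function
$$H(z):=B^{-z/2}M^{\alpha(1+z)/2}$$
is entire and bounded on the strip. Since $\alpha(1+\theta)=1$, we have $H(\theta)H(\theta)^\dagger=A$. By unitary invariance, for real $y$,
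$$\|H(iy)\|_2^2=\|B^{1/2}H(1+iy)\|_1=\operatorname{Tr}[M^\alpha]\le1.$$
Fact 3 therefore gives $H(\theta)=(1-\theta)C_0+\theta C_1$ with $\|C_0\|_2\le1$ and $\|B^{1/2}C_1\|_1\le1$. Convexity of $C\mapsto CC^\dagger$ yields
$$A\preceq(1-\theta)C_0C_0^\dagger+\theta C_1C_1^\dagger.$$
By Fact 2 there is $X\succeq0$ with $XBX=C_1C_1^\dagger$ and $\operatorname{Tr}[BX]=\|B^{1/2}C_1\|_1\le1$. Hence
$$\operatorname{Tr}[A(I+X)^{-1}]\le(1-\theta)\|C_0\|_2^2+\theta\operatorname{Tr}[BX^2(I+X)^{-1}]\le(1-\theta)+\theta\operatorname{Tr}[BX]\le1.\qquad∎$$

The second lemma measures the cost of placing a test below a given effect $P$. The operator $\widehat T$ in it is the parallel sum [19] of $T$ and $R$.

**Lemma 2.** Let $R\succ0$ and $Z\succeq0$. Put $P=f(R)$, $T=f(Z)$ and $\widehat T=P^{1/2}f(P^{-1/2}ZP^{-1/2})P^{1/2}$. Then
$$T-TR^{-1}T\preceq\widehat T\preceq T.$$

*Proof.* By continuity we may assume $Z\succ0$. Since $1/f(x)=1+1/x$,
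$$\widehat T^{-1}=P^{-1}+Z^{-1}=I+R^{-1}+Z^{-1}=T^{-1}+R^{-1}.$$
Thus $\widehat T=T-T(T+R)^{-1}T$. The claim follows from $0\preceq(T+R)^{-1}\preceq R^{-1}$. ∎

### B. Proof of Theorem 1

It suffices to prove (2) for positive definite states, with $4$ replaced by $4(1+\varepsilon)$ for arbitrary $\varepsilon>0$. Indeed, mix general states with a small amount of the maximally mixed state. By continuity, the finitely many hypotheses still hold with $(1+\varepsilon)a_k$ and $(1+\varepsilon)b_k$. The set of decreasing chains of $N$ projections is compact, so we may let the mixing weight and then $\varepsilon$ tend to zero.

In this proof, $k$ always denotes an index greater than $m$, and $l$ an index at most $m$. Empty sums are zero.

**Step 1: Two nested families.** Apply Lemma 1 to $(\rho,\sigma)$ at order $\alpha_k$, and to $(\sigma,\rho)$ at order $1-\alpha_l$. This gives $X_k,X'_l\succeq0$ with
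$$\operatorname{Tr}[\rho(I+X_k)^{-1}]\le a_k,\qquad\operatorname{Tr}[\sigma X_k]\le b_k,$$
$$\operatorname{Tr}[\sigma(I+X'_l)^{-1}]\le b_l,\qquad\operatorname{Tr}[\rho X'_l]\le a_l.$$
Define
$$Z=\sum_k\frac{\pi_k}{b_k}X_k,\qquad Z'=\sum_l\frac{\pi_l}{a_l}X'_l,\qquad T_k=f(b_kZ),\qquad T'_l=f(a_lZ').$$
Then
$$\operatorname{Tr}[\sigma Z]\le1,\qquad\operatorname{Tr}[\rho Z']\le1.\tag{3}$$
Since $I+b_kZ\succeq\pi_k(I+X_k)$, we have $I-T_k\preceq\pi_k^{-1}(I+X_k)^{-1}$. The same argument applies to $T'_l$, so
$$\operatorname{Tr}[\rho(I-T_k)]\le a_k/\pi_k,\qquad\operatorname{Tr}[\sigma(I-T'_l)]\le b_l/\pi_l.\tag{4}$$

**Step 2: The overlap of the two families.** We claim that
$$\|\rho^{1/2}T_kT'_l\sigma^{1/2}\|_1\le4\sqrt{\frac{a_kb_l}{\pi_k\pi_l}}.\tag{5}$$
Expand
$$T_kT'_l=(I-T_k)(I-T'_l)+T_k+T'_l-I.$$
For the two middle terms, use the factorizations
$$T_k=(I-T_k)^{1/2}\,T_k^{1/2}\,(b_kZ)^{1/2},\qquad T'_l=(a_lZ')^{1/2}\,(T'_l)^{1/2}\,(I-T'_l)^{1/2},$$
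whose central factors are contractions. The inequality $\|CD\|_1\le\|C\|_2\|D\|_2$, together with (3) and (4), gives
$$\|\rho^{1/2}(I-T_k)(I-T'_l)\sigma^{1/2}\|_1\le\sqrt{\frac{a_kb_l}{\pi_k\pi_l}},$$
$$\|\rho^{1/2}T_k\sigma^{1/2}\|_1\le\sqrt{\frac{a_kb_k}{\pi_k}},\qquad\|\rho^{1/2}T'_l\sigma^{1/2}\|_1\le\sqrt{\frac{a_lb_l}{\pi_l}}.$$
The last term contributes $F(\rho,\sigma)\le\sqrt{a_{m+1}b_m}$, by the second hypothesis. Since $a_l\le a_{m+1}\le a_k$ and $b_k\le b_m\le b_l$, each of the four bounds is at most the first. This proves (5).

**Step 3: The measurement that selects a family.** Set
$$A=\sum_k\frac{\pi_k^3}{a_k}\,T_k\rho T_k,\qquad B=\sum_l\frac{\pi_l^3}{b_l}\,T'_l\sigma T'_l.$$
By Fact 2(1) and (5),
$$F(A,B)\le4\Big(\sum_k\pi_k\Big)\Big(\sum_l\pi_l\Big)\le1.$$
Apply Fact 2(2) to $A+\delta I$ and $B+\delta I$ with $\delta>0$ small. We obtain $R\succ0$ with
$$\operatorname{Tr}[AR^{-1}]\le1+\varepsilon,\qquad\operatorname{Tr}[BR]\le1+\varepsilon.\tag{6}$$
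Let $P=f(R)$ and $P'=f(R^{-1})=I-P$. Define
$$\widehat Z=P^{-1/2}ZP^{-1/2},\qquad\widehat T_k=P^{1/2}f(b_k\widehat Z)P^{1/2},$$
$$\widehat Z'=(P')^{-1/2}Z'(P')^{-1/2},\qquad\widehat T'_l=(P')^{1/2}f(a_l\widehat Z')(P')^{1/2}.$$
Lemma 2 gives $\widehat T_k\preceq T_k\preceq b_kZ$, so $\operatorname{Tr}[\sigma\widehat T_k]\le b_k$. Moreover,
$$\operatorname{Tr}[\rho(I-\widehat T_k)]\overset{a}{\le}\operatorname{Tr}[\rho(I-T_k)]+\operatorname{Tr}[T_k\rho T_kR^{-1}]\overset{b}{\le}\frac{2(1+\varepsilon)a_k}{\pi_k^3},$$
where $a$ uses Lemma 2, and $b$ uses (4) and (6). In the same way, Lemma 2 with $R^{-1}$ in place of $R$ gives
$$\operatorname{Tr}[\rho\widehat T'_l]\le a_l,\qquad\operatorname{Tr}[\sigma(I-\widehat T'_l)]\le\frac{2(1+\varepsilon)b_l}{\pi_l^3}.$$

**Step 4: Rounding to projections.** Let $E_k=\{b_k\widehat Z\ge1\}$ and $E'_l=\{a_l\widehat Z'\ge1\}$. The $E_k$ decrease in $k$, and the $E'_l$ increase in $l$. Hence
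$$\widetilde\Pi_l=I-E'_l\otimes|1\rangle\langle1|,\qquad\widetilde\Pi_k=E_k\otimes|0\rangle\langle0|$$
form one decreasing chain, with $I\otimes|0\rangle\langle0|$ lying between its two parts. The map
$$V=P^{1/2}\otimes|0\rangle+(P')^{1/2}\otimes|1\rangle$$
is an isometry. Choose a unitary $U$ with $U(v\otimes|0\rangle)=Vv$ for all $v$, and put $\Pi_j=U^\dagger\widetilde\Pi_jU$. Then $\operatorname{Tr}[\omega^+\Pi_j]=\operatorname{Tr}[\omega V^\dagger\widetilde\Pi_jV]$ for every state $\omega$.

For $x\ge0$ we have $\mathbf 1_{x\ge1}\le2f(x)$ and $\mathbf 1_{x<1}\le2(1-f(x))$. Therefore
$$V^\dagger\widetilde\Pi_kV=P^{1/2}E_kP^{1/2}\preceq2\widehat T_k,$$
$$I-V^\dagger\widetilde\Pi_kV=P'+P^{1/2}(I-E_k)P^{1/2}\preceq P'+2(P-\widehat T_k)\preceq2(I-\widehat T_k).$$
Symmetrically, $I-V^\dagger\widetilde\Pi_lV\preceq2\widehat T'_l$ and $V^\dagger\widetilde\Pi_lV\preceq2(I-\widehat T'_l)$. Combining these with Step 3 gives (2) with the constant $4(1+\varepsilon)$, as required. ∎

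### C. Rényi divergences attainable by a single measurement

**Corollary 1.** Let $J\ge1$ be an integer. Let $\psi:[0,1]\to\mathbb R$ be convex and $J$-Lipschitz, with $\psi(0)=\psi(1)=0$ and $\psi(\alpha)\ge\log\overline Q_\alpha(\rho\|\sigma)$ for all $\alpha$. Then there is one measurement whose outcome distributions satisfy
$$\log\sum_xp_x^\alpha q_x^{1-\alpha}\le\psi(\alpha)+4\log(J+1)+6\qquad\text{for all }\alpha\in(0,1).$$

The proof is in Appendix A.

**Remark 1.** For every measurement, the left-hand side is a convex majorant of $\log\overline Q_\alpha$. Corollary 1 says that this is the only obstruction, up to a logarithmic term. The obstruction does occur. For pure states with overlap $\kappa=|\langle\phi|\chi\rangle|\in(0,1)$,
$$\log\overline Q_\alpha=2\max\{\alpha,1-\alpha\}\log\kappa,\tag{7}$$
which has a concave corner at $\alpha=1/2$.

## V. Converse Bounds on the Mean Gap

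### A. The converse with one idle qubit

The next lemma converts tail bounds into sub-Gaussianity with no loss in the parameter. Its proof is in Appendix B.

**Lemma 3.** Let $Y\ge0$ be a random variable with $\Pr\{Y>t\}\le\overline\Phi(t/\mu)$ for all $t\ge0$. Then $Y$ is $\mu$-sub-Gaussian and $\mathbb E[Y]\le0.4\mu$.

**Theorem 2 (Sharpness of the Rényi bound).** For all states $\rho,\sigma$ and all $\mu,\nu>0$,
$$\Gamma_{\mu,\nu}(\rho,\sigma)-9\max\{\mu,\nu\}\ \le\ \Delta_{\mu,\nu}(\rho^+,\sigma^+)\ \le\ \Gamma_{\mu,\nu}(\rho,\sigma).$$

*Proof.* The upper bound is Proposition 2. For the lower bound, rescale so that $\max\{\mu,\nu\}=1$, and write $G=\Gamma_{\mu,\nu}(\rho,\sigma)$. If $G\le9$, take $L=0$. If $G=\infty$, the states are orthogonal, and multiples of the support projection of $\rho$ give arbitrarily large gaps. So assume $9<G<\infty$.

**Step 1: The target errors.** For $x\in[0,G]$ and $\alpha\in(0,1)$, define
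$$a(x)=e^{-(G-x)^2/(2\nu^2)},\qquad b(x)=e^{-x^2/(2\mu^2)},\qquad x(\alpha)=\frac{G\,\alpha\mu^2}{\alpha\mu^2+(1-\alpha)\nu^2}.$$
The function $a$ increases and $b$ decreases. The map $x(\cdot)$ is an increasing bijection from $(0,1)$ to $(0,G)$. Substitution and (1) give
$$a(x(\alpha))^\alpha\,b(x(\alpha))^{1-\alpha}=\exp\Big(-\frac{\alpha(1-\alpha)G^2}{2(\alpha\mu^2+(1-\alpha)\nu^2)}\Big)\ge\overline Q_\alpha(\rho\|\sigma).\tag{8}$$

Let $N=\lfloor G\rfloor-7$ and $c=(G-N-1)/2\ge3$. For $1\le k\le N$, write $k'=N+1-k$ and put
$$x_k=c+k,\qquad a_k=a(x_k),\qquad b_k=b(x_k),\qquad\pi_k=2^{-1-\min\{k,k'\}}.$$
Note that $G-x_k=c+k'$ and $\sum_k\pi_k\le1$.

Let $m$ be the number of indices with $x_k\le x(1/2)$, and let $\alpha_k$ solve $x(\alpha_k)=x_k$. Then (8) gives the first hypothesis of Theorem 1. If $0<m<N$, it also gives the second, because
$$F(\rho,\sigma)^2\le a(x(1/2))\,b(x(1/2))\le a_{m+1}b_m.$$
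Let $\Pi_1\succeq\dots\succeq\Pi_N$ be the projections from Theorem 1.

**Step 2: The shift by $c$ absorbs the weights.** For $j\ge1$ and $r\ge1$,
$$(3j+4.5)r^2-0.8jr\ge2.2j+4.5\ge j\log8+\log64.$$
Together with Fact 4, this gives
$$4\cdot8^{j+1}e^{-(j+3)^2r^2/2}\le\overline\Phi(jr).\tag{9}$$
We have $\pi_k^{-3}\le8^{k+1}$ and $\pi_k^{-3}\le8^{k'+1}$. Use (9) in (2), once with $(j,r)=(k,1/\mu)$ and once with $(j,r)=(k',1/\nu)$. We obtain
$$\operatorname{Tr}[\sigma^+\Pi_k]\le\overline\Phi(k/\mu),\qquad\operatorname{Tr}[\rho^+(I-\Pi_k)]\le\overline\Phi(k'/\nu).\tag{10}$$

**Step 3: The observable.** Let $L=\sum_k\Pi_k$. Because the projections are nested, $L$ has spectrum in $\{0,\dots,N\}$. The event $L\ge k$ has projection $\Pi_k$, and the event $N-L\ge k'$ has projection $I-\Pi_k$.

By (10), Lemma 3 applies to the outcome of $L$ under $\sigma^+$ with parameter $\mu$. It also applies to the outcome of $N-L$ under $\rho^+$ with parameter $\nu$. Sub-Gaussianity is invariant under shifts and reflection, so $L$ is admissible in Definition 3. Finally,
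$$\operatorname{Tr}[L(\rho^+-\sigma^+)]\ge N-0.4\nu-0.4\mu>G-9.\qquad∎$$

Since $\overline D_\alpha$ is additive, Theorem 2 gives, for non-orthogonal states,
$$\Delta_{\mu,\nu}\big((\rho^{\otimes n})^+,(\sigma^{\otimes n})^+\big)=\sqrt n\,\Gamma_{\mu,\nu}(\rho,\sigma)+O(1).$$
A single idle qubit serves all $n$ copies, and the remainder is uniform in the states.

**Corollary 2 (Converse to the classical bound of [2]).** For probability vectors $p,q$, the supremum defining $\Delta_{\mu,\nu}(p,q)$ may be restricted to real functions on the alphabet, and
$$\Delta_{\mu,\nu}(p,q)=\Delta_{\mu,\nu}(p^+,q^+)\ge\Gamma_{\mu,\nu}(p,q)-9\max\{\mu,\nu\}.$$

*Proof.* Let $L$ be admissible for $(p^+,q^+)$, and put $g(x)=\langle x,0|L|x,0\rangle$. Then $g$ has the same two means as $L$. Jensen's inequality gives $e^{\lambda g(x)}\le\langle x,0|e^{\lambda L}|x,0\rangle$, so $g$ is admissible too. Now apply Theorem 2. ∎

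**Remark 2.** We have not optimized the constant $9$. It cannot be replaced by a term that vanishes as $\Gamma\to\infty$. To see this, note that keeping only the outcome $x$ in $\overline Q_\alpha(p\|q)$ and optimizing over $\alpha$ gives
$$\Gamma(p,q)\le\sqrt{2\log(1/p_x)}+\sqrt{2\log(1/q_x)}.\tag{11}$$
Equality holds if $x$ is the only point common to the two supports. Take $p=(\frac12,\frac12,0)$ and $q=(\delta,0,1-\delta)$. An admissible $g$ has variance at most $1$ under $p$, so $\mathbb E_p[g]-g(1)\le1$. Chernoff's bound gives $g(1)-\mathbb E_q[g]\le\sqrt{2\log(1/\delta)}$. Hence $\Gamma-\Delta\ge\sqrt{2\log2}-1>0.17$ for every $\delta\in(0,1)$.

### B. The converse without the idle qubit

**Theorem 3.** For all states $\rho,\sigma$,
$$\Delta(\rho,\sigma)\ge\Gamma(\rho,\sigma)/\sqrt2-9.$$
For any two pure qubit states, $\Delta(\rho,\sigma)\le\Gamma(\rho,\sigma)/\sqrt2+3$. Thus the factor $1/\sqrt2$ is optimal, and the idle qubit in Theorem 2 cannot be removed.

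*Proof.* Let $p,q$ arise from the basis in Fact 2(3). One of the orders $\alpha$ and $1-\alpha$ is at least $1/2$, and classical Rényi divergences are nonnegative and nondecreasing in the order. Hence
$$\Gamma(p,q)^2\ge2\overline D_{1/2}(p\|q)=2\overline D_{1/2}(\rho\|\sigma)\ge\Gamma(\rho,\sigma)^2/2.$$
Corollary 2, applied to observables diagonal in this basis, gives the lower bound.

Now take pure qubit states with overlap $\kappa\in(0,1)$; the cases $\kappa=0,1$ are trivial. By (7), $\Gamma(\rho,\sigma)=\sqrt{8\log(1/\kappa)}$, which is unbounded as $\kappa\to0$.

Let $L$ be admissible, and let $p,q$ be the outcome distributions in an eigenbasis of $L$. Since $\sqrt{p_1q_1}+\sqrt{p_2q_2}\ge\kappa$, some outcome has $p_xq_x\ge\kappa^2/4$. If both of its probabilities are below $1/2$, then both probabilities of the other outcome exceed $1/2$. In either case, some outcome has one probability at least $1/2$ and the other at least $\kappa^2/4$. Proposition 2 and (11) give
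$$\operatorname{Tr}[L(\rho-\sigma)]\le\sqrt{2\log2}+\sqrt{4\log(2/\kappa)}\le\sqrt{4\log(1/\kappa)}+3.\qquad∎$$

For pure states, the extra qubit supplies the inconclusive outcome familiar from unambiguous discrimination [20]. The same example shows that the Petz version of the bound [4, Corollary 3] is not sharp: it equals $\sqrt{16\log(1/\kappa)}=\sqrt2\,\Gamma$.

## VI. Converse Bounds on the Expected Generalization Error

Fix the data and the learner, and define
$$\mathsf B:=\mu\,\mathbb E_{P_{WS}}\big[\Gamma(\sigma(W,S),\eta(W,S))\big]+\tau\,\mathbb E_{P_W}\big[\Gamma(P_{S|W},P_S)\big].$$
Let $\mathsf{Gen}$ be the supremum of $|\overline{\mathrm{gen}}|$ over all losses satisfying Assumption 1. Let $\mathsf{Gen}^+$ be the same supremum for the learner that appends a qubit in the state $|0\rangle$ to its quantum hypothesis.

**Theorem 4 (Worst-case generalization error).** For all data, every learner and all $\mu,\tau>0$,
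$$\mathsf B-9(\mu+\tau)\le\mathsf{Gen}^+\le\mathsf B,\qquad\frac{\mathsf B}{\sqrt2}-9(\mu+\tau)\le\mathsf{Gen}\le\mathsf B.$$

*Proof.* Adding and subtracting $\mathbb E_{P_{WS}}[g_W(S)]$ gives
$$\overline{\mathrm{gen}}=\mathbb E_{P_{WS}}\operatorname{Tr}\big[L(W,S)(\eta(W,S)-\sigma(W,S))\big]+\mathbb E_{P_W}\big[\mathbb E_{P_S}g_W-\mathbb E_{P_{S|W}}g_W\big].\tag{12}$$
We claim that
$$\mathsf{Gen}=\mu\,\mathbb E\big[\Delta(\eta(W,S),\sigma(W,S))\big]+\tau\,\mathbb E\big[\Delta(P_S,P_{S|W})\big].\tag{13}$$
The inequality "$\le$" follows from (12) and Definition 3.

For "$\ge$", consider each pair with $P_{WS}(w,s)>0$. Choose any $K(w,s)$ that is $\mu$-sub-Gaussian under $\eta(w,s)$ and $\sigma(w,s)$, and shift it so that $\operatorname{Tr}[K(w,s)\eta(w,s)]=0$. Put $K(w,s)=0$ for the other pairs. Next choose any functions $h_w$ that are $\tau$-sub-Gaussian under $P_S$ and $P_{S|w}$. Set
$$L(w,s)=K(w,s)+(h_w(s)+C)\,I,$$
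with one constant $C$ large enough to make all losses positive.

Then $g_w=h_w+C$, so Assumption 1 holds. The first term of (12) depends only on the $K(w,s)$, and the second only on the $h_w$. All these choices are independent. Taking suprema, and using Corollary 2 for the second term, proves (13).

Proposition 2 and Theorem 3 now give the bounds on $\mathsf{Gen}$. For the learner with the appended qubit, (13) holds with $\eta^+$ and $\sigma^+$. Theorem 2 and Corollary 2 then give the bounds on $\mathsf{Gen}^+$. ∎

### Comparison of Theorem 4 with earlier bounds

Suppose that the test and training states are uncorrelated given $S$, or that $\sigma_{hyp}(w,s)$ does not depend on $s$. The intermediate state then equals $\sigma(w,s)$ or $\eta(w,s)$, respectively. In both cases Assumption 1 is exactly the hypothesis of Proposition 1, and $\mathsf B$ is that bound with the orders optimized inside the expectations.

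For other learners, Theorem 4 concerns the larger class of losses on which the fifth condition is not imposed. We do not determine the worst case in the smaller class.

The proof uses no property of the reference states $\eta(w,s)$. It therefore also applies to the true loss of Caro et al. [3], on setting $\eta(w,s)=\rho_{te}(s)\otimes\sigma_{hyp}(w,s)$.

**Remark 3.** Appending a fixed qubit changes no divergence that obeys data processing. So any bound that is valid under Assumption 1, and depends only on $\mu$, $\tau$, $P_{WS}$ and such divergences between the states above, is at least $\mathsf B-9(\mu+\tau)$ for *every* learner.

**Remark 4.** In the usual normalization, $\mu$ and $\tau$ are of order $n^{-1/2}$. Theorem 4 then determines $\mathsf{Gen}^+$ within $O(n^{-1/2})$, whatever the dimension. The converse gives no information when $\mathsf B\le9(\mu+\tau)$. The extremal losses are collective observables, so it also does not address the restricted class of averages of single-sample losses.

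## VII. Conclusion

The optimized modified sandwiched bound equals the largest mean gap of a doubly sub-Gaussian observable, up to a universal additive constant, once one idle qubit is available. Without that qubit the worst-case loss is a factor $\sqrt2$. This characterizes the worst-case expected generalization error of each learner under Assumption 1. It also gives both branches of $\overline D_\alpha$ a joint one-shot meaning. The best additive constant remains open, as does the corresponding problem for observables that are sub-Gaussian under three or more states.

## Appendix A: Proof of Corollary 1

For real $t$, define
$$\log b(t)=\min_{\alpha\in[0,1]}\big(\psi(\alpha)-t\alpha\big),\qquad a(t)=e^tb(t).$$
Then $a$ is nondecreasing, $b$ is nonincreasing, and $a(t+1)\le e\,a(t)$. Moreover,
$$a(t)^\alpha b(t)^{1-\alpha}\le e^{\psi(\alpha)}\qquad\text{for all }\alpha\in[0,1],\tag{14}$$
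with equality at each minimizer. The Lipschitz condition and the boundary values give $a(J)=b(-J)=1$.

Let $u$ be a subgradient of $\psi$ at $1/2$. For $t\le u$ there is a minimizer in $[0,1/2]$, and for $t>u$ there is one in $[1/2,1]$. If $j\le u<j+1$, then
$$a(j+1)b(j)\ge a(u)b(u)=e^{2\psi(1/2)}\ge F(\rho,\sigma)^2.$$
So Theorem 1 applies to the pairs $(a(j),b(j))$ for integers $-J\le j\le J$, with uniform weights. Its loss factor is $K=4(2J+1)^3$.

Append the qubit and measure the $2J+2$ projections
$$I-\Pi_{-J},\qquad\Pi_j-\Pi_{j+1}\quad(-J\le j<J),\qquad\Pi_J.$$
Assign them the indices $-J$, $j$ and $J$, respectively. An outcome $x$ with index $j$ has $p_x\le eKa(j)$ and $q_x\le Kb(j)$. For the two extreme outcomes this uses $b(-J)=a(J)=1$. By (14),
$$\sum_xp_x^\alpha q_x^{1-\alpha}\le(2J+2)\,eK\,e^{\psi(\alpha)}\le64e\,(J+1)^4e^{\psi(\alpha)}.$$
Since $\log(64e)<6$, the corollary follows. ∎

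## Appendix B: Proof of Lemma 3

The hypothesis says that $Y$ is stochastically dominated by $\mu\xi_+$, where $\xi_+=\max\{\xi,0\}$. Hence $\bar y:=\mathbb E[Y]\le\mu/\sqrt{2\pi}<0.4\mu$ and $\mathbb E[Y^2]\le\mu^2/2$.

Let $\varphi(x)=e^x-1-x\ge0$, so that $\mathbb E[e^{\lambda Y}]=1+\lambda\bar y+\mathbb E[\varphi(\lambda Y)]$.

**Case 1: $\lambda\le0$.** Here $\varphi(\lambda Y)\le\lambda^2Y^2/2$. Using $\log(1+x)\le x$, we get
$$\log\mathbb E[e^{\lambda Y}]\le\lambda\bar y+\lambda^2\mu^2/4.$$

**Case 2: $\lambda>0$.** We have
$$\mathbb E[e^{\lambda(Y-\bar y)}]\overset{a}{\le}1+\mathbb E[\varphi(\lambda Y)]\overset{b}{\le}1+\mathbb E[\varphi(\lambda\mu\xi_+)]\overset{c}{\le}1+\mathbb E[\varphi(\lambda\mu\xi)]=e^{\lambda^2\mu^2/2}.$$
Here $a$ uses $e^{-\lambda\bar y}(1+\lambda\bar y)\le1$ and $e^{-\lambda\bar y}\le1$. Step $b$ holds because $\varphi$ increases on $[0,\infty)$, and $c$ holds because $\varphi\ge0=\varphi(0)$. ∎
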